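\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbS}{\mathbb S}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbB}{\mathbb B}
\newcommand{\calF}{\mathcal F}
\newcommand{\calR}{\mathcal R}
\newcommand{\calL}{\mathcal L}
\newcommand{\rmd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{The forced Random Quadratic Form:\\ A single exceptional point,\\ and a third time scale under cubic noise on $\bbS^2$}
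\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shalova showed that Brownian forcing of any size $\gamma\neq0$ drives each fixed solution of the Random Quadratic Form on $\bbS^{n-1}$ to a one-point random attractor. We ask how far this can be made uniform in the initial condition. For $n\ge3$ we prove that almost surely exactly one initial point fails to synchronize, and that the convergence is uniform outside an exponentially shrinking ball around it. This remains true when finitely many smooth Stratonovich noises are added, provided that the top Lyapunov exponent is negative and the antipodal symmetry is broken.

The time scale of the two-point motion, however, need not carry over. On $\bbS^2$ we add an explicit cubic noise which keeps the one-point motion Brownian. Pairs of points then synchronize in expectation within time $O(\log^2|\gamma|^{-1})$, while half of a great circle needs a time that is at least polynomial in $|\gamma|^{-1}$. For any $N$, a slightly weaker cubic noise keeps the Lyapunov exponent away from zero and still makes the second time exceed the $N$-th power of the first as $\gamma\to0$.
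\end{abstract}

\tableofcontents

\section{Introduction}
We consider the following Stratonovich equation on the sphere $\bbS^{n-1}$, $n\ge3$:
\begin{equation}\label{eq:model}
\rmd X_t=P_{X_t}\partial Q_tX_t+\gamma P_{X_t}\partial W_t+\sum_{j=1}^mF_j(X_t)\,\partial B^j_t .
\end{equation}
Here $P_x=I-xx^T$, and $Q_t$ is a Brownian symmetric matrix whose entries have variance $2t$ on the diagonal and $t$ off it. The processes $W_t\in\bbR^n$ and $B^j_t\in\bbR$ are standard Brownian motions, all noises are independent, and the $F_j$ are smooth tangent vector fields. For $m=0$ this is the Random Quadratic Form (RQF) of Engel and Shalova \cite{ES26}, with the forcing introduced by Shalova \cite{Sha26}. We call \eqref{eq:model} \emph{symmetric} if $\gamma=0$ and every $F_j$ is odd. The flow $\varphi_t$ then commutes with $x\mapsto-x$.

According to \cite{Sha26}, the weakly forced RQF synchronizes in two stages: solutions first gather in two anti-polar clusters, and later these clusters merge. The estimates concern one initial condition at a time. They cannot hold for all initial conditions at once, because $\varphi_t$ maps the sphere onto itself. This leaves two questions. How large is the set of points that never synchronize? And does a continuum of initial conditions synchronize as quickly as a pair?

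We show that the exceptional set is as small as it can be: it is one point. The answer to the second question is negative in general. We construct a system in which a third, much longer stage follows the merging of the clusters. During this stage any given solution is likely to be near the attractor, but the image of a curve still stretches between nearly opposite points.

The remainder of the introduction covers the motivation, earlier work and the statements. Section~\ref{sec:prelim} collects standard tools, Section~\ref{sec:main} contains the proofs, and Section~\ref{sec:scope} describes their scope.

\subsection{Neural ODEs and families of inputs}
In \cite{Sha26} the map $\varphi_t$ models a randomly initialized network of depth $t$ with linear activation, and $\gamma$ is the size of the bias. Nonlinear activations lead to further noise fields \cite{ABG26}, which is why we allow the $F_j$. A two-point estimate gives the depth at which the network stops distinguishing two given inputs. Our results concern the depth at which it becomes nearly constant on a continuous family of inputs.

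\subsection{Literature overview}
\paragraph{Diffusions on a sphere.}
The Lyapunov exponents of isotropic flows on spheres were computed by Raimond \cite{Rai99}, and weak synchronization was established by Cranston, Gess and Scheutzow \cite{CGS16}. Rates in expectation are given in \cite{Sha26,ABG26}. These synchronization results concern finitely many trajectories or the sample measures. Local stability extends such statements to a random open set of full measure, see \cite{LeJ87,New20}, but does not identify its complement.

\paragraph{One sink and one source.}
For the forcing alone, $\rmd X_t=P_{X_t}\partial W_t$, the flow consists of M\"obius maps, and the picture of one sink and one source goes back to Baxendale \cite{Bax86}. On the circle it holds in great generality, by the work of Antonov \cite{Ant84} and of Kleptsyn and Nalskii \cite{KN04}. These arguments rest on the finite-dimensional group or on the cyclic order. Neither is available for \eqref{eq:model}. We take from these works the idea of viewing the source as the sink of the reversed flow.

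\paragraph{Shrinking of curves.}
For isotropic flows in Euclidean space, Baxendale and Harris \cite{BH86} gave conditions under which a short arc shrinks with high probability. Baxendale and Dimitroff \cite{BD09} proved that, under a negative top exponent and a nondegeneracy condition, the length of a rectifiable curve tends to zero with \emph{positive} probability. They compress the curve by a control argument and then use local stability, and we use the same two steps. On the sphere, combining them with contraction in backward time gives probability one.

\paragraph{Other tools.}
Small moments of the derivative are a standard device \cite{BS88}. Our cut times are in the spirit of those used for random walks \cite{BSZ03}. The thin rectangles of Section~\ref{sec:meta} are a variant of the construction of strong stable manifolds \cite{Car85}.

\subsection{Main Results}
Let $\theta_t$ be the time shift of the noise, $\rho$ the stationary law of \eqref{eq:model}, and $\lambda$ its top Lyapunov exponent. Our starting point is the following result.

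\begin{theorem}[{\cite[Theorem 3.4]{Sha26}}]
Let $m=0$ and $\gamma\ne0$. There is a random point $a(\omega)$ such that
\[
\sup_x\bbE\dist\big(\varphi_t(x),a(\theta_t\omega)\big)\le\pi \exp\Big(-\frac{2\gamma^2(n-1)}{\gamma^2+4}\,t\Big).
\]
\end{theorem}

The supremum can be moved inside the expectation, at the cost of the explicit rate and of one small ball.

\begin{theorem}[One exceptional point]\label{th:intro-one}
Assume that $\lambda<0$ and that \eqref{eq:model} is not symmetric. Both conditions hold if $m=0$ and $\gamma\neq0$. Then there are random points $a(\omega)$, $b(\omega)$ and constants $c,C>0$, depending on the equation, such that
\begin{equation}\label{eq:uniform}
\bbE\sup_{x:\ \dist(x,b(\omega))\ge e^{-ct}}\dist\big(\varphi_t(x),a(\theta_t\omega)\big)\le Ce^{-ct},\qquad t\ge0 .
\end{equation}
Almost surely, $b(\omega)$ is the only $x$ for which $\dist(\varphi_t(x),a(\theta_t\omega))$ does not tend to zero.
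\end{theorem}

For the lower bound we take $n=3$ and add an odd, area-preserving noise:
\begin{equation}\label{eq:example}
\rmd X_t=P_{X_t}\partial Q_tX_t+\gamma P_{X_t}\partial W_t+\varepsilon\,X_t\times\nabla\,\partial H_t(X_t),\qquad
H_t(x)=\frac1{\sqrt3}\sum_{i,j,k=1}^3B^{ijk}_tx_ix_jx_k ,
\end{equation}
where the $B^{ijk}$ are independent Brownian motions. The one-point motion is still a rescaled Brownian motion, and $\lambda=-2(1-\varepsilon^2)-\gamma^2$. Hence Theorem~\ref{th:intro-one} applies whenever $|\varepsilon|\le1$ and $\gamma\ne0$. Let $\Gamma$ be half of a great circle and set
\begin{align*}
T_{\rm point}&=\inf\Big\{t:\ \sup_{x\in\bbS^2}\bbE\dist\big(\varphi_t(x),a(\theta_t\omega)\big)\le1\Big\},\\
T_{\rm curve}&=\inf\Big\{t:\ \bbE\sup_{x\in\Gamma}\dist\big(\varphi_t(x),a(\theta_t\omega)\big)\le1\Big\}.
\end{align*}

\begin{theorem}[A third time scale]\label{th:intro-two}
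There is an absolute constant $\nu>0$ with the following property. For every $\varepsilon\in[\frac12,1]$ there are $c,C>0$ such that, for all small $\gamma\ne0$, equation \eqref{eq:example} satisfies
\[
c|\gamma|^{-\nu}\le T_{\rm curve}<\infty,\qquad
T_{\rm point}\le\begin{cases}C|\gamma|^{-\kappa},&\varepsilon<1,\\ C\log^2|\gamma|^{-1},&\varepsilon=1,\end{cases}
\qquad\text{where }\kappa=\frac{2(1-\varepsilon^2)}{2+\varepsilon^2}.
\]
\end{theorem}

The exponent $\nu$ does not depend on $\varepsilon$, whereas $\kappa\to0$ as $\varepsilon\uparrow1$. So for every $N$ there is an $\varepsilon<1$ for which $T_{\rm curve}\ge T_{\rm point}^N$ for all small $\gamma\neq0$, although $\lambda$ stays bounded away from zero. In particular, no power of the two-point time scale bounds the time needed for uniform synchronization in the class \eqref{eq:model}.

\section{Notation and Preliminaries}\label{sec:prelim}
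Distances are geodesic, and $\bbB(x,r)$ is an open ball. A \emph{curve} is a continuous path, which we also identify with its image. For an invertible matrix $A$ we write $\hat A(x)=Ax/|Ax|$. For maps of the sphere we put $d_\infty(f,g)=\sup_x\dist(f(x),g(x))$. Constants $c,C>0$ may change from line to line.

\subsection{Preliminaries on stochastic flows}
We take all noises two-sided and let $\calF_{s,t}$ be the $\sigma$-algebra of their increments in $[s,t]$. Equation \eqref{eq:model} generates a smooth random dynamical system over the shifts $\theta_t$ \cite{Arn98}. For all $s,t\in\bbR$ we set $\varphi_{s,t}=\varphi_t\circ\varphi_s^{-1}$. This map depends only on the increments between $s$ and $t$.

The first term of \eqref{eq:model} has generator $\frac12\Delta$ \cite[Theorem 4.3]{ES26}, so the one-point motion is elliptic. It therefore has a unique stationary law $\rho$, with a smooth positive density, and $\bbE f(\varphi_t(x))\to\int f\rmd\rho$ uniformly in $x$ for continuous $f$. The top Lyapunov exponent is
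\[
\lambda=\lim_{t\to\infty}\frac1t\int\bbE\log\|D\varphi_t(x)\|\,\rho(\rmd x).
\]

The \emph{noise fields} are the fields $P_xMx$ with $M$ symmetric, $\gamma P_xy$ with $y\in\bbR^n$, and $F_j$. Their flows generate a group, whose closure in the homeomorphism group we denote by $G$. We use the following standard facts; see \cite[Chapter 4 and Section 5.7]{Kun90}.

\begin{proposition}[Basic properties]\label{prop:flow}\leavevmode
\begin{itemize}
\item[(i)] The variables $\sup_{t\in[0,1]}\|\varphi_t^{\pm1}\|_{C^2}$ have moments of all orders. If the coefficients depend smoothly on a parameter $\eta$ in a compact box, these bounds are uniform, and $\bbE\, d_\infty(\varphi^\eta_t,\varphi^{\eta'}_t)\le C|\eta-\eta'|e^{C_1t}$ for $t\ge0$ and some $C,C_1>0$.
\item[(ii)] The reversed flow $(\varphi_{-s,-t})_{s,t}$ has the same law as $(\varphi_{s,t})_{s,t}$.
\item[(iii)] For all $g\in G$ and $T,\delta>0$ we have $\bbP(d_\infty(\varphi_T,g)<\delta)>0$.
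\end{itemize}
\end{proposition}

The last bound in (i) is obtained by treating $\eta$ as an extra coordinate and multiplying independent Lipschitz constants over unit time intervals. Part (ii) is the backward equation for the inverse flow, and (iii) is the support theorem for flows. Both use the absence of a Stratonovich drift.

The flow of $P_xMx$ is $\widehat{e^{tM}}$, and the symmetric matrices generate the Lie algebra of all matrices. Hence $\hat A\in G$ whenever $\det A>0$.

\subsection{The scalar product of two solutions}\label{sec:scalar}
For $m=0$, the process $Z_t=\langle\varphi_t(x),\varphi_t(y)\rangle$ is a diffusion with generator
\begin{equation}\label{eq:genZ}
(1-z)\big(\gamma^2(n-2-z)-2z(1+z)\big)\partial_z+(1-z)^2(1+z)\big(2(1+z)+\gamma^2\big)\partial_z^2 ,
\end{equation}
by \cite[Lemma 3.11]{Sha26}. We use the coordinate $U_t=\artanh Z_t$, in which the distance between the two solutions is $r(U_t)$, where $r(u)=2\arctan e^{-u}$.

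Let $y$ tend to $x$ along a unit tangent vector $v$. Then $U_0\to+\infty$ and $U_0-U_t\to\log|D\varphi_t(x)v|$. The drift and the variance of $U$ have limits at $+\infty$, so $-\log|D\varphi_t(x)v|$ is a Brownian motion with these limiting coefficients. By \eqref{eq:genZ}, the drift of $U$ is $2z+\gamma^2(n-2+z)/(1+z)$. Thus
\[
\lambda=-2-\tfrac12(n-1)\gamma^2<0\qquad\text{for }m=0 .
\]

\subsection{Repeated trials}
Both main proofs repeat a trial until it succeeds. A successful trial runs forever, and a failed one ends at a finite time.

\begin{lemma}[Time spent on failures]\label{lem:trials}
Let $\zeta_1,\zeta_2,\dots\in[0,\infty]$ be adapted to a filtration $(\mathcal G_i)$, and suppose that $\bbE[e^{c\zeta_i};\zeta_i<\infty\mid\mathcal G_{i-1}]\le1$ for some $c>0$ and all $i$. Then
\[
\bbP\big(L\le\zeta_1+\dots+\zeta_i<\infty\text{ for some }i\big)\le e^{-cL}.
\]
\end{lemma}
\begin{proof}
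Apply the maximal inequality to the non-negative supermartingale which equals $e^{c(\zeta_1+\dots+\zeta_i)}$ when the sum is finite, and zero otherwise.
\end{proof}
In applications we set $\zeta_i=0$ if the $i$-th trial is never started.

\section{Main results}\label{sec:main}

\subsection{Random attractor and random repeller}
We need two lemmas, which are proved in Section~\ref{sec:aux}. The first says that a small ball is likely to shrink forever, and that a failure to do so shows up early.

\begin{lemma}[Local contraction]\label{lem:local}
Let $\lambda<0$. There are $T>0$, $\delta\in(0,1]$ and a ball $O=\bbB(e_n,r_0)$ with $2r_0<\delta$ such that
\[
\xi=\inf\{j\ge1:\ \diam\varphi_{jT}(O)\ge\delta2^{-j}\}
\]
satisfies $\bbE[2^\xi;\xi<\infty]\le\frac14$.
\end{lemma}

The second is the only place where the breaking of symmetry enters.

\begin{lemma}[Compression]\label{lem:compress}
If \eqref{eq:model} is not symmetric, then for every ball $O=\bbB(e_n,r_0)$ there is $g\in G$ with $g(\bbS^{n-1}\setminus O)\subset O$.
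\end{lemma}

The next theorem, together with the value of $\lambda$ in Section~\ref{sec:scalar}, contains Theorem~\ref{th:intro-one}.

\begin{theorem}[Attractor and repeller]\label{th:one}
Assume that $\lambda<0$ and that \eqref{eq:model} is not symmetric. There are an $\calF_{-\infty,0}$-measurable point $a$ and an $\calF_{0,\infty}$-measurable point $b$, both with law $\rho$, such that $\varphi_t(a(\omega))=a(\theta_t\omega)$, $\varphi_t(b(\omega))=b(\theta_t\omega)$, and \eqref{eq:uniform} holds. Almost surely, $\dist(\varphi_t(b),\varphi_t(a))$ does not tend to zero, and every compact set $K\not\ni b$ satisfies
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\log\sup_{x\in K}\Big(\dist\big(\varphi_t(x),a(\theta_t\omega)\big)+\|D\varphi_t(x)\|\Big)\le\lambda .
\end{equation}
\end{theorem}

\begin{proof}
We look for times at which the complement of $O$ is compressed into $O$, while $O$ shrinks both towards the past and towards the future. We first show that such times are frequent, and then read off $b$, $a$ and the estimates.

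\emph{Step 1: Cut times.} Take $T$, $\delta$, $O$ from Lemma~\ref{lem:local}. For $k\in\mathbb Z$ put
\[
\xi_k^\pm=\inf\{j\ge1:\ \diam\varphi_{kT,(k\pm j)T}(O)\ge\delta2^{-j}\}.
\]
By Proposition~\ref{prop:flow}(ii), both variables have the law of $\xi$. Let
\[
\zeta_k=\begin{cases}1+\xi^+_{k+1}&\text{if }\varphi_{kT,(k+1)T}(\bbS^{n-1}\setminus O)\subset O,\\ 1&\text{otherwise.}\end{cases}
\]
Call $k$ \emph{good} if $\xi^-_k=\infty$, and \emph{bad} otherwise. Call it a \emph{cut time} if it is good and $\zeta_k=\infty$. We claim that
\begin{equation}\label{eq:cut}
\bbP\big(\text{there is no cut time in }(N,2N]\big)\le2e^{-cN}.
\end{equation}

Let $M$ be the number of bad times in $(N,2N]$. Among them let $k_1$ be the largest, let $k_2$ be the largest not exceeding $k_1-\xi^-_{k_1}$, and so on. The intervals $(k_i-\xi^-_{k_i},k_i]$ are disjoint and contain all these bad times, so $M\le\sum_i\xi^-_{k_i}$. The event $\{\xi_k^-=j\}$ lies in $\calF_{(k-j)T,kT}$, and so such events are independent for disjoint intervals. Summing over all families of disjoint intervals $(k_i-j_i,k_i]$ with right ends in $(N,2N]$ gives
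\[
\bbE2^M\le\sum_{\text{families}}\ \prod_i2^{j_i}\bbP(\xi=j_i)\le\big(1+\bbE[2^\xi;\xi<\infty]\big)^N\le(5/4)^N .
\]
Hence $\bbP(M\ge N/2)\le(5/(4\sqrt2))^N\le0.9^N$.

The inclusion in the definition of $\zeta_k$ is an open condition on the map. By Lemma~\ref{lem:compress} and Proposition~\ref{prop:flow}(iii) it has positive probability, and it is independent of $\xi^+_{k+1}$. Thus $\bbP(\zeta_k=\infty)>0$. Since also $\bbE[2^{\zeta_k};\zeta_k<\infty]<\infty$, dominated convergence gives $c>0$ with $\bbE[e^{c\zeta_k};\zeta_k<\infty]\le1$.

Start a trial of duration $\zeta_k$ at the first good time $k>N$. If it fails, start the next one at the first good time that is at least $k+\zeta_k$, and continue in this way. Whether $k$ is good depends only on the past. The starting and ending times are therefore stopping times for $(\calF_{-\infty,kT})_k$, and Lemma~\ref{lem:trials} applies. If $(N,2N]$ contains no cut time, the intervals $[k,k+\zeta_k)$ of the failed trials cover its $N-M$ good times. The probability that this happens with $M<N/2$ is at most $e^{-cN/2}$. This proves \eqref{eq:cut}. In particular, there are almost surely arbitrarily large cut times.

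\emph{Step 2: The repeller.} Say that a set $K$ \emph{collapses} if $\diam\varphi_t(K)\to0$ as $t\to\infty$. Let $J(\omega)$ be the set of points without a collapsing neighbourhood. This is a closed $\calF_{0,\infty}$-measurable set, and $\varphi_t(J(\omega))=J(\theta_t\omega)$. It is not empty. Otherwise finitely many collapsing open sets would cover the sphere, and by connectedness the diameters of their images would add up to at least $\pi$ at all times.

Let $k\ge1$ be a cut time and $O_k=\varphi_{kT}^{-1}(O)$. By definition,
\begin{equation}\label{eq:atcut}
\begin{gathered}
\diam O_k\le2^{-k},\qquad\varphi_{(k+1)T}(\bbS^{n-1}\setminus O_k)\subset O,\\
\diam\varphi_{(k+1)T,jT}(\overline O)\le2^{k+1-j}\quad\text{for } j\ge k+1 .
\end{gathered}
\end{equation}
By Proposition~\ref{prop:flow}(i) and the Borel--Cantelli lemma, the Lipschitz constants of $\varphi_{jT,t}$ for $jT\le t\le(j+1)T$ are almost surely at most $e^{o(j)}$. Therefore $\bbS^{n-1}\setminus O_k$ collapses, and $J\subset\overline{O_k}$. Letting $k\to\infty$ along cut times shows that $J$ is a single point, which we call $b$.

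\emph{Step 3: The attractor.} The reversed flow has the same law, so it also has exactly one such point. Call it $a$. It is invariant and $\calF_{-\infty,0}$-measurable. For $t>0$ the point $a$ is independent of $\varphi_t$, and $\varphi_t(a)=a(\theta_t\omega)$ has the same law as $a$. This law is therefore $\rho$. By time reversal, $b$ has law $\rho$ as well.

The points $a$ and $b$ are independent and $\rho$ has no atoms. So $\dist(a(\theta_t\omega),b(\theta_t\omega))$ is a positive stationary process. By Poincar\'e recurrence it almost surely does not tend to zero.

\emph{Step 4: Uniform convergence.} Let $k\ge1$ be a cut time. The inverse map $\varphi_{(k+1)T,kT}$ also sends $\bbS^{n-1}\setminus O$ into $O$, and $O$ collapses under the reversed flow started at time $kT$. Hence $a(\theta_{(k+1)T}\omega)\in\overline O$. Together with \eqref{eq:atcut} and $b\in\overline{O_k}$, this yields
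\begin{equation}\label{eq:conv}
\dist\big(\varphi_{jT}(x),a(\theta_{jT}\omega)\big)\le2^{k+1-j}\qquad\text{if }\dist(x,b)>2^{-k}\text{ and }j\ge k+1 .
\end{equation}
If there is a cut time in $(N,2N]$, then at time $(3N+1)T$ the left side is at most $2^{-N}$ for all $x$ with $\dist(x,b)\ge2^{-N}$. The Lipschitz constant of the flow over a further time of at most $3T$ has bounded mean. So for $(3N+1)T\le t\le(3N+4)T$, estimate \eqref{eq:cut} gives
\[
\bbE\sup_{\dist(x,b)\ge2^{-N}}\dist\big(\varphi_t(x),a(\theta_t\omega)\big)\le C2^{-N}+2\pi e^{-cN}.
\]
This is \eqref{eq:uniform}, after a change of constants.

\emph{Step 5: Almost sure rate.} By \eqref{eq:conv} and the Lipschitz bound of Step 2, almost surely the convergence is uniform on every compact $K\not\ni b$. Fix $T'>0$ and $\eta\in(0,1)$, and let $A(\omega)$ be the supremum of $\|D\varphi_{T'}\|$ over $\bbB(a(\omega),\eta)$. For large $j$, the set $\varphi_{jT'}(K)$ lies in $\bbB(a(\theta_{jT'}\omega),\eta)$. During the next time $T'$, both terms in \eqref{eq:rate} are then multiplied by at most $A(\theta_{jT'}\omega)$. Intermediate times again cost a factor $e^{o(j)}$. By Birkhoff's theorem, the left side of \eqref{eq:rate} is at most $\bbE\log A/T'$. Now let $\eta\to0$ and then $T'\to\infty$ along sequences. The bound tends to $\lambda$, because $a$ has law $\rho$ and is independent of $\varphi_{T'}$.
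\end{proof}

\begin{remark}[Deterministic sets]\label{rem:sets}
Under the assumptions of the theorem, a compact set with at least two points collapses exactly when it misses $b$. So every deterministic compact set $K$ satisfies
\[
\bbP\big(\diam\varphi_t(K)\to0\big)=1-\rho(K).
\]
For a rectifiable curve $\Gamma$ we have $\bbP(\dist(b,\Gamma)<\eta)\le C\eta$, since $n\ge3$. Hence the length of $\varphi_t(\Gamma)$ almost surely decays exponentially, and $\bbE\sup_{x\in\Gamma}\dist(\varphi_t(x),a(\theta_t\omega))\le Ce^{-ct}$. In a symmetric system no great circle collapses, so the assumption of broken symmetry is necessary.
\end{remark}

\subsection{Metastable synchronization of curves}\label{sec:meta}
In this section $n=3$, and $\varphi^\gamma$ is the flow of \eqref{eq:example}. Its law is invariant under conjugation by rotations, a property we call isotropy. The following computation is deferred to Section~\ref{sec:aux}.

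\begin{lemma}[Two-point motion of the example]\label{lem:two}
The one-point motion of \eqref{eq:example} has generator $\frac12(1+\gamma^2+\varepsilon^2)\Delta$. The process $U_t=\artanh\langle\varphi^\gamma_t(x),\varphi^\gamma_t(y)\rangle$ has generator $\calL=\mu\,\partial_u+\Sigma\,\partial_u^2$, where
\[
\mu(u)=2(1-\varepsilon^2)\tanh u+\gamma^2,\qquad\Sigma(u)=2+\varepsilon^2+\tfrac12\gamma^2(1+e^{-2u}).
\]
For every unit tangent vector $v$ at $x$,
\[
\bbE\log|D\varphi^\gamma_1(x)v|=\lambda=-2(1-\varepsilon^2)-\gamma^2,\qquad\bbE\log\det D\varphi^0_1(x)=-6 .
\]
\end{lemma}

A given antipodal pair is held together only by the top exponent, which is weak for $\varepsilon$ near $1$. A curve $\Gamma$ has a stronger mechanism. If a piece of $\Gamma$ runs alongside a piece of $-\Gamma$, the two pieces are pressed together at the rate of the \emph{second} exponent, however much they slide along each other. The next definition describes this configuration.

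For a unit tangent vector $v$ at $x$ we use longitude and latitude as a chart:
\[
\chi_{x,v}(u_1,u_2)=\cos u_2\,(x\cos u_1+v\sin u_1)+(x\times v)\sin u_2 .
\]
For $0<l,w\le1$ let $\calR(x,v;l,w)=\chi_{x,v}([-l,l]\times[-w,w])$.

\begin{definition}[Locked curve]
A curve \emph{crosses} $\calR(x,v;l,w)$ if it has a subpath inside this rectangle that joins the sides $u_1=-l$ and $u_1=l$. A curve $\Gamma$ is \emph{locked} in the rectangle if both $\Gamma$ and $-\Gamma$ cross it.
\end{definition}

If $\Gamma$ is locked, then $\Gamma$ and $-\Gamma$ both meet the segment $u_1=0$. Hence $\diam\Gamma\ge\pi-2w$, which exceeds $3.1$ when $w\le0.01$. The key estimate says that, without forcing, a curve which stays large for a long time is very likely to contain a nearly antipodal pair.

\begin{proposition}[Large curves become nearly antipodal]\label{prop:lock}
There is $c_1>0$ such that for all $\varepsilon\in[\frac12,1]$, every curve $\Gamma$ and every integer $L\ge1$,
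\[
\bbP\big(\diam\varphi^0_k(\Gamma)\ge2\text{ for }k=0,\dots,L-1,\ \text{ and }\ \diam\varphi^0_L(\Gamma)\le3.1\big)\le e^{-c_1L}.
\]
\end{proposition}

\begin{proof}
We show that a lock is likely to last forever, and that a large curve has a fixed chance of becoming locked in each unit of time. All constants are uniform in $\varepsilon\in[\frac12,1]$ and in the curve.

\emph{Step 1: Transport of a lock.} Let $f$ be an odd, orientation-preserving diffeomorphism. Put $x'=f(x)$ and $v'=Df(x)v/|Df(x)v|$. Let
\[
N=C_0\big(1+\|f\|_{C^2}+\|f^{-1}\|_{C^1}\big)^2,
\]
where $C_0\ge10$ is a sufficiently large absolute constant. By Taylor's formula,
\[
\chi_{x',v'}^{-1}\circ f\circ\chi_{x,v}(u)=(\alpha u_1+\beta u_2,\ \tau u_2)+E(u),\qquad|E(u)|\le N|u|^2\quad\text{for }|u|\le1/N .
\]
Here $\alpha=|Df(x)v|$ and $\alpha\tau=\det Df(x)>0$, and each of $\alpha$, $\alpha^{-1}$, $|\beta|$, $\tau$ is at most $N$.

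Suppose that $\Gamma$ is locked in $\calR(x,v;l,w)$, and that the aspect ratio $s=w/l$ satisfies
\begin{equation}\label{eq:step}
N^2(s+2l)\le\tfrac12 .
\end{equation}
Then $w\le l\le1/(4N^2)$, so the expansion holds on the rectangle, with $|E|\le2Nl^2$. The first coordinate of the image differs from $\alpha u_1$ by at most $Nl(s+2l)\le l/(2N)\le\alpha l/2$. The second coordinate is at most $\tau w+2Nl^2$ in absolute value. Thus the image of a crossing path crosses $\calR(x',v';l',w')$, where
\begin{equation}\label{eq:rec}
l'=\frac\alpha2\,l,\qquad w'=\tau w+2Nl^2,\qquad\text{and so}\qquad s'=\frac{w'}{l'}\le\frac{2\tau}\alpha\,s+4N^2l .
\end{equation}
Note that $l'\le1$ and $w'\le l/(2N)\le0.01$. Since $f(-\Gamma)=-f(\Gamma)$, the curve $f(\Gamma)$ is locked in the new rectangle.

\emph{Step 2: A lock persists.} Start from any $(x_0,v_0)$, with $l_0=s_0=\delta\le0.1$. Iterate \eqref{eq:rec} along the maps $\varphi^0_{j,j+1}$, whether or not \eqref{eq:step} holds, and index all quantities by $j\ge0$. By isotropy, the triple $(\alpha_j,\tau_j,N_j)$ is independent of $\calF_{0,j}$, and its law does not depend on $j$. For $\gamma=0$ we have $-\frac32\le\lambda\le0$, so Lemma~\ref{lem:two} gives
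\[
\bbE\log\frac{\alpha_j}2\le-\log2,\qquad\bbE\log\frac{2\tau_j}{\alpha_j}=\log2-6-2\lambda\le-2 .
\]
By Proposition~\ref{prop:flow}(i) and the inequality $e^y\le1+y+y^2e^{|y|}$, there are $p,q\in(0,1)$ such that $\bbE(\alpha_j/2)^p\le q$ and $\bbE(2\tau_j/\alpha_j)^p\le q$. Since $y\mapsto y^p$ is subadditive, \eqref{eq:rec} implies
\[
\bbE l_j^p\le q^j\delta^p,\qquad\bbE s_{j+1}^p\le q\,\bbE s_j^p+Cq^j\delta^p,\qquad\text{hence}\qquad\bbE s_j^p\le C(1+j)q^j\delta^p .
\]
Let $\xi\ge0$ be the first index at which \eqref{eq:step} fails. Markov's inequality gives $\bbP(\xi=j)\le C(1+j)q^j\delta^p$. Define $c_0>0$ by $e^{c_0}=q^{-1/2}$, and fix $\delta$ so small that
\begin{equation}\label{eq:persist}
\bbE[e^{c_0(\xi+2)};\xi<\infty]\le\tfrac12 .
\end{equation}
A curve locked in the initial rectangle is locked, with half-width at most $0.01$, at all integer times $0\le j\le\xi$.

\emph{Step 3: Creation of a lock.} Let $y_0=(1,0,0)$, $y_1=(\cos1,0,\sin1)$, and let $K$ be the closed ball of radius $1$ around $y_0$. It avoids the poles $\pm e_3$. Let $h$ be the twist that rotates each $x$ about the $e_3$-axis by the angle $2\pi x_3^2/\sin^21$. It belongs to the flow of $x\times\nabla x_3^3$, and hence to the group $G$ of the unforced equation.

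Let $A=\diag(1,1,\eta)$ and $g=\hat A\circ h\in G$. For small $\eta>0$, the set $g(K)$ lies in the band where the absolute latitude is less than $\delta^2$. The map $\hat A$ preserves longitudes. So the longitude of $g$ has a continuous branch on $K$ that equals $0$ at $y_0$ and $2\pi$ at $y_1$.

Choose an open neighbourhood $\mathcal U$ of $g$ for $d_\infty$ such that every $f\in\mathcal U$ maps $K$ into the same band, with a continuous longitude within $1$ of that of $g$. Any path in $K$ from $y_0$ to $y_1$ is mapped by such an $f$ to a path in the band whose longitude runs through $[1,2\pi-1]$. This path crosses the rectangle $\calR_0=\calR(e_2,-e_1;\delta,\delta^2)$, at longitude $\pi/2$, and also $-\calR_0$, at longitude $3\pi/2$. It is therefore locked in $\calR_0$.

By Proposition~\ref{prop:flow}(iii) and (i), the probability $\bbP(\varphi^0_1\in\mathcal U)$ is positive and lower semicontinuous in $\varepsilon$. It is thus bounded below by some $q_0\in(0,1)$ on $[\frac12,1]$.

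\emph{Step 4: Repeated trials.} Suppose that $\diam\varphi^0_k(\Gamma)\ge2$. Follow this curve from its initial point until it first reaches distance $1$ from that point. Let $R$ be the rotation taking $y_0,y_1$ to the two ends of this subpath. Then $R$ is $\calF_{0,k}$-measurable, and the subpath lies in $R(K)$.

We start a trial at time $k$. If $R^{-1}\circ\varphi^0_{k,k+1}\circ R\notin\mathcal U$, it fails, with duration $\zeta=1$. Otherwise $\varphi^0_{k+1}(\Gamma)$ is locked in $R(\calR_0)$. In that case we run Step 2 from time $k+1$ and put $\zeta=\xi+2$. In both cases $k+\zeta$ is a stopping time. By isotropy, the second case has conditional probability at least $q_0$. By \eqref{eq:persist}, for a sufficiently small $c_1\in(0,c_0]$,
\[
\bbE[e^{c_1\zeta};\zeta<\infty\mid\calF_{0,k}]\le(1-q_0)e^{c_1}+\tfrac12q_0\le1 .
\]

Run these trials one after another from time $0$, and stop if the diameter is less than $2$ when a trial is due. At every integer time strictly inside a trial the curve is locked, so its diameter exceeds $3.1$. On the event in the proposition the procedure does not stop before time $L$, and $L$ is not strictly inside a trial. Hence $L=\zeta_1+\dots+\zeta_i$ for some $i$, and Lemma~\ref{lem:trials} completes the proof.
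\end{proof}

We can now compare the two time scales.

\begin{theorem}[Pairs and curves]\label{th:two}
Let $\varepsilon\in[\frac12,1]$, $0<|\gamma|\le\frac12$ and $t>0$. Put $\ell=\log|\gamma|^{-1}$ and $\kappa=2(1-\varepsilon^2)/(2+\varepsilon^2)$.
\begin{itemize}
\item[(i)] There are absolute constants $\nu,C>0$ such that every curve $\Gamma$ joining two antipodal points satisfies
\[
\bbP\big(\diam\varphi^\gamma_t(\Gamma)\le3\big)\le C(1+t)|\gamma|^\nu .
\]
\item[(ii)] With a constant $C$ that depends only on $\varepsilon$,
\[
d(t):=\sup_{x,y}\bbE\dist\big(\varphi^\gamma_t(x),\varphi^\gamma_t(y)\big)\le
\begin{cases}C|\gamma|^{-\kappa}/t,&\varepsilon<1,\\ C\ell\,(t^{-1/2}+\gamma^2),&\varepsilon=1.\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (i) we compare the forced and the unforced flow on the window of time just before the curve first becomes small. For (ii) we bound an occupation integral of the diffusion $U$.

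\emph{Step 1: Curves.} Take $C_1$ from Proposition~\ref{prop:flow}(i), and let $L=\lceil\ell/(2C_1)\rceil$. By Markov's inequality and a geometric sum, for each $s\in[0,1)$,
\begin{equation}\label{eq:coupling}
\bbP\big(d_\infty(\varphi^\gamma_{s+j},\varphi^0_{s+j})>0.01\text{ for some }j\in\{0,\dots,L\}\big)\le C|\gamma|e^{C_1L}\le C|\gamma|^{1/2}.
\end{equation}
Put $t_k=t-\lfloor t\rfloor+k$ and $\Gamma_k=\varphi^\gamma_{t_k}(\Gamma)$. Let $\sigma$ be the first $k\ge0$ with $\diam\Gamma_k\le3$. The unforced flow keeps the ends of $\Gamma$ antipodal, and $\pi-0.02>3$. So \eqref{eq:coupling} gives $\bbP(\sigma<L)\le C|\gamma|^{1/2}$.

Now fix $k\ge0$. Suppose that $\sigma=k+L$, and that $\varphi^\gamma_{t_k,t_k+j}$ and $\varphi^0_{t_k,t_k+j}$ are within $0.01$ of each other for $j=0,\dots,L$. Then the diameter of $\varphi^0_{t_k,t_k+j}(\Gamma_k)$ is at least $2.98$ for $j<L$, and at most $3.02$ for $j=L$. The curve $\Gamma_k$ is independent of the noise after $t_k$, so we may apply Proposition~\ref{prop:lock} conditionally on it. Together with \eqref{eq:coupling}, this gives
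\[
\bbP(\sigma=k+L)\le e^{-c_1L}+C|\gamma|^{1/2}\le C|\gamma|^\nu,\qquad\nu=\min\Big\{\frac12,\frac{c_1}{2C_1}\Big\}.
\]
The event in (i) implies $\sigma\le\lfloor t\rfloor$, so summing over $k$ proves (i).

\emph{Step 2: Reduction to an occupation integral.} Let $\Phi(u)=\int_0^u\mu/\Sigma$. On $[-\ell,0]$ we have $(2+\varepsilon^2)/\Sigma=1-O(e^{-2(u+\ell)})$, and on $(-\infty,-\ell]$ we have $1/\Sigma\le2e^{2(u+\ell)}$. Moreover, $\gamma^2\ell$ is bounded and $1+\tanh u$ is integrable on $(-\infty,0]$. Hence, uniformly in $\gamma$,
\begin{equation}\label{eq:Phi}
\begin{aligned}
&\Phi(u)=\kappa\min\{|u|,\ell\}+O(1)&&\text{for }u\le0,\\
&\tfrac12\kappa\tanh u\le\Phi'(u)\le\kappa+\tfrac12\gamma^2\le\tfrac45&&\text{for }u\ge0,
\end{aligned}
\end{equation}
where the second line uses $\kappa\le\frac23$.

The process $U$ does not reach $+\infty$, because the flow is injective. It does not reach $-\infty$, because its scale function $\int e^{-\Phi}$ diverges there. By the comparison theorem for one-dimensional diffusions, $\bbE_ur(U_t)$ is non-increasing in the starting point $u$. By continuity in $(x,y)$, it follows that $d(t)=\lim_{u\to-\infty}\bbE_ur(U_t)$. The Markov property shows that $d$ is non-increasing. Therefore
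\begin{equation}\label{eq:occ}
t\,d(t)\le\int_0^td(s)\,\rmd s=\lim_{u\to-\infty}\bbE_u\int_0^tr(U_s)\,\rmd s .
\end{equation}

\emph{Step 3: The Poisson equation.} Define $f\ge0$ by
\[
f(-\infty)=0,\qquad f'(u)=e^{-\Phi(u)}\int_{-\infty}^u\frac{r\,e^\Phi}\Sigma ,\qquad\text{so that }\calL f=r .
\]
We have $r(u)\le\pi\min\{1,e^{-u}\}$. By \eqref{eq:Phi}, $f'(u)\le Ce^{2(u+\ell)}$ for $u\le-\ell$, so $f$ is well defined and $f(-\ell)\le C$. Moreover $f'\le Ie^{-\Phi}$ everywhere, where
\[
I=\int_\bbR\frac{r\,e^\Phi}\Sigma\le\begin{cases}C|\gamma|^{-\kappa},&\varepsilon<1,\\ C\ell,&\varepsilon=1.\end{cases}
\]
Let $u\le0$, and let $\tau$ be the exit time of $U$ from a bounded interval around $u$. By Dynkin's formula,
\[
\bbE_u\int_0^{t\wedge\tau}r(U_s)\,\rmd s\le\bbE_uf(U_{t\wedge\tau}).
\]
Any bound on the right side that is independent of $u$ and of the interval is a bound for \eqref{eq:occ}.

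If $\varepsilon<1$, then $\int_{-\ell}^\infty e^{-\Phi}\le C$ by \eqref{eq:Phi}. So $f\le C|\gamma|^{-\kappa}$, which proves the first case.

If $\varepsilon=1$, then $f(u)\le C\ell(\ell+u^+)$ for all $u\in\bbR$, and $M_s=U_s-\gamma^2s$ is a local martingale with $M_0\le0$. Whenever $M_s>0$ we have $U_s>0$, and so $\Sigma(U_s)\le4$. It\^o's formula gives $\bbE_u(M^+_{t\wedge\tau})^2\le8t$, and hence $\bbE_uU^+_{t\wedge\tau}\le\sqrt{8t}+\gamma^2t$. We obtain $d(t)\le C(\ell^2/t+\ell/\sqrt t+\ell\gamma^2)$. For $t\ge\ell^2$ the first term is dominated by the second. For $t<\ell^2$ the claimed bound follows from $d\le\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:intro-two}]
The point $a$ is independent of $\varphi^\gamma_t$, so $\bbE\dist(\varphi^\gamma_t(x),a(\theta_t\omega))\le d(t)$ for every $x$. Theorem~\ref{th:two}(ii) then gives the bounds on $T_{\rm point}$. If $\diam\varphi^\gamma_t(\Gamma)>3$, some point of this curve is farther than $3/2$ from the attractor. By Theorem~\ref{th:two}(i), this event has probability greater than $2/3$ for all $t\le c|\gamma|^{-\nu}$, provided that $c$ and $\gamma$ are small. Hence $T_{\rm curve}\ge c|\gamma|^{-\nu}$. Finally, $T_{\rm curve}$ is finite by Remark~\ref{rem:sets}.
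\end{proof}

\begin{remark}[Expected length]
In the example, $\log|D\varphi^\gamma_t(x)v|$ is Gaussian with mean $\lambda t$ and variance $2\Sigma(+\infty)t$. The expected length of a rectifiable curve is therefore multiplied by $e^{(3\varepsilon^2-\gamma^2/2)t}$. In the range of Theorem~\ref{th:two} it grows exponentially, while the length itself almost surely decays exponentially. So Theorem~\ref{th:one} cannot be obtained from a first-moment bound on lengths.
\end{remark}

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Choose $T_0$ such that the continuous function $\psi(x)=\bbE\log\|D\varphi_{T_0}(x)\|$ has negative $\rho$-mean. By the chain rule,
\[
\bbE\log\|D\varphi_{kT_0}(x)\|\le\sum_{i<k}\bbE\psi(\varphi_{iT_0}(x)).
\]
For a large $k$ the right side is at most $-1$ for all $x$. The inequality $e^y\le1+y+y^2e^{|y|}$ then gives $p\in(0,1)$ with $\sup_x\bbE\|D\varphi_{kT_0}(x)\|^p<1$. This supremum is submultiplicative in time, so it is less than $1/8$ at some multiple $T$ of $kT_0$. By the $C^2$ bound in Proposition~\ref{prop:flow}(i), there is $\delta\in(0,1]$ with
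\[
\sup_x\bbE\sup_{\bbB(x,\delta)}\|D\varphi_T\|^p\le\tfrac18 .
\]
Let $A_i$ be the supremum of $\|D\varphi_{iT,(i+1)T}\|$ over the convex ball $\bbB(\varphi_{iT}(e_n),\delta)$. Successive conditioning gives $\bbE(A_0\cdots A_{j-1})^p\le8^{-j}$. For $i<\xi$ the set $\varphi_{iT}(O)$ lies in that ball. So $\xi=j$ implies $2r_0A_0\cdots A_{j-1}\ge\delta2^{-j}$, and Markov's inequality gives $\bbP(\xi=j)\le(2r_0/\delta)^p4^{-j}$. It remains to choose $r_0$ with $(2r_0/\delta)^p\le\frac14$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let $\mathfrak g$ be the set of smooth vector fields whose flows lie in $G$. It is a vector space, by the Trotter product formula. It is closed under $C^1$ limits within the smooth fields, and invariant under push-forward by $\hat A$ when $\det A>0$. We first find a field in $\mathfrak g$ that is transversal to the equator $S_0=\bbS^{n-1}\cap e_n^\perp$.

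By assumption there are $V\in\mathfrak g$ and a point $x$ with $V(x)+V(-x)\ne0$. This vector is orthogonal to $x$. After a rotation we may therefore assume that the function $\psi=\langle V,e_n\rangle$ on $S_0$ is not odd.

Let $A=(I+syy^T)^{1/2}$, with $y\in S_0$ and $|s|<1$. The map $\hat A$ preserves $S_0$, and its restriction has Jacobian $\det A/|Ax|^{n-1}$. For $x\in S_0$, the $e_n$-component of $\hat A_*V$ at $\hat A(x)$ is $\psi(x)/|Ax|$. So the flux of $\hat A_*V$ through $S_0$ equals
\[
\det A\int_{S_0}\psi(x)\big(1+s\langle x,y\rangle^2\big)^{-n/2}\rmd x .
\]
Suppose that this vanished for all $s$ and $y$. Expanding in $s$ would show that $\psi$ is orthogonal to $\langle\cdot,y\rangle^{2k}$ for all $k\ge0$ and $y\in S_0$. These functions span the even polynomials on $S_0$, so $\psi$ would be odd. Hence some field in $\mathfrak g$ has non-zero flux. The rotations fixing $e_n$ act transitively on $S_0$, because $n\ge3$. Averaging over them gives a field in $\mathfrak g$ whose $e_n$-component on $S_0$ is a non-zero constant.

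A map $h$ from the flow of this field sends the closed southern hemisphere into the open one. It then does the same to a compact neighbourhood $K$ of the closed hemisphere. Write $A_\eta=\diag(1,\dots,1,\eta)$. For small $\eta>0$, the map $\hat A_\eta$ sends $\bbS^{n-1}\setminus O$ into $K$. For large $\eta'$, the map $\hat A_{\eta'}$ sends $h(K)$ into $-O$. If $R$ is a rotation taking $-e_n$ to $e_n$, then $g=R\circ\hat A_{\eta'}\circ h\circ\hat A_\eta$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
The generators of independent noises add, so we only need the contribution of the cubic term. Let $x,y\in\bbS^2$, $z=\langle x,y\rangle$, and write $g_x=\nabla H_1(x)$ for the Euclidean gradient. Differentiating $\bbE H_1(x)H_1(y)=\frac13\langle x,y\rangle^3$ gives $\bbE\,g_xg_y^T=z^2I+2z\,yx^T$. It follows that
\begin{align*}
\bbE\langle x\times g_x,\,y\times g_y\rangle&=z\,\bbE\langle g_x,g_y\rangle-\bbE\langle y,g_x\rangle\langle x,g_y\rangle=4z^3-2z,\\
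\bbE\big(\langle y,x\times g_x\rangle+\langle x,y\times g_y\rangle\big)^2&=\bbE\langle y\times x,\,g_x-g_y\rangle^2=2(1-z^2)^2 .
\end{align*}
By isotropy, the one-point generator of the cubic term is a multiple of $\Delta$. The first identity at $z=1$ shows that it is $\frac12\varepsilon^2\Delta$, which corresponds to the It\^o drift $-\varepsilon^2X_t$. The cubic term therefore adds
\[
\varepsilon^2\big(-2z+4z^3-2z\big)\partial_z+\varepsilon^2(1-z^2)^2\partial_z^2
\]
to \eqref{eq:genZ}. For $n=3$ the sum is
\[
\big(-(2+4\varepsilon^2)z(1-z^2)+\gamma^2(1-z)^2\big)\partial_z+\big((2+\varepsilon^2)(1-z^2)^2+\gamma^2(1-z)^2(1+z)\big)\partial_z^2 .
\]
The substitution $z=\tanh u$ turns this into $\calL$. As in Section~\ref{sec:scalar}, for each $v$ the process $\log|D\varphi^\gamma_t(x)v|$ is a Brownian motion with drift $-\mu(+\infty)$. Applying this to a basis of the tangent plane gives $\lambda=-\mu(+\infty)$.

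Finally, let $\gamma=0$ and write the equation as $\rmd X_t=\sum_iV_i(X_t)\partial B^i_t$. By Liouville's formula, $\log\det D\varphi^0_1(x)=\sum_i\int_0^1\dv V_i(X_t)\partial B^i_t$. Its mean does not depend on $x$, and $\rho$ is the uniform law. Hence the mean equals
\[
\frac12\sum_i\int V_i(\dv V_i)\,\rmd\rho=-\frac12\sum_i\int(\dv V_i)^2\rmd\rho .
\]
The cubic fields are divergence free. For the quadratic form we have $\dv(P_xQ_1x)=\tr Q_1-3x^TQ_1x$, which has variance $2+2+8=12$. So the mean is $-6$.
\end{proof}

\section{Other noises and time scales}\label{sec:scope}

\subsection{Other noises}
The quadratic form enters Theorem~\ref{th:one} only through ellipticity and Lemma~\ref{lem:compress}. The forcing alone provides both. Indeed, the fields $P_xy$ generate the orientation-preserving M\"obius group, which contains the rotations and maps that send the complement of $O$ into $-O$. So for $\gamma\ne0$ and $\lambda<0$ the theorem also holds when the first term of \eqref{eq:model} is deleted. Our proof does use the absence of a Stratonovich drift, and it does not cover interacting models with self-attention.

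\subsection{Time scales}
The constants in \eqref{eq:uniform} and the exponent $\nu$ come from the support theorem and are not explicit. We have not determined the order of $T_{\rm curve}$, and we do not know whether it is polynomial in $|\gamma|^{-1}$. The separation of time scales is proved on $\bbS^2$, for those $\varepsilon\in[\frac12,1]$ with $\kappa<\nu$. We make no such claim for the RQF itself: its unforced flow maps great circles to great circles, so it cannot lock a geodesic arc shorter than $\pi$. It remains open whether every non-zero amplitude of the cubic noise already creates a third time scale.

\end{document}
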